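# *One Integrating Factor Is Enough:* A Short Proof of the Fairness Threshold for RMSProp and SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolahdouzi, Gunes and Etemad compared RMSProp and SGD on a quadratic problem with two subgroups, using the stochastic differential equations (SDEs) that model these optimizers. Their main theorem says that RMSProp puts more long-run density at the fair minimizer once the sampling imbalance passes an explicit threshold. We give a shorter proof with the same necessary and sufficient threshold. The two SDEs are instances of one linear equation with deterministic coefficients, and an integrating factor solves it. No Fokker–Planck equation is needed, and convergence to equilibrium, which the original proof assumes, follows from the same formula. We also show that the condition holds on a nonempty range of imbalances for every learning rate.

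## 1 Introduction

A model trained on imbalanced data tends to fit the majority subgroup better than the minority. Kolahdouzi, Gunes and Etemad [1] studied how this effect depends on the optimizer. Their Theorem 1 identifies, for two quadratic subgroup losses, the imbalance above which RMSProp has greater density than SGD at the parameter that equalizes the losses.

Their proof freezes the second-moment estimate of RMSProp at its limit and passes from each SDE to its Fokker–Planck equation, which they derive from Itô's lemma. It then assumes that a steady state is reached, solves two second-order differential equations, and compares the solutions. This suggests a question:

<p align="center"><i>Can the threshold be read directly from the trajectories of the two SDEs?</i></p>

In this paper, we show that it can. The gradient variance in this problem is constant, so the preconditioner in the RMSProp SDE is deterministic at all times. Each trajectory is therefore a weighted integral of Brownian increments, and one variance calculation handles both optimizers.

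We make three contributions. (**1**) We prove [1, Theorem 1], with its exact threshold, using one-variable calculus and the fact that sums of independent Gaussians are Gaussian. The proof neither freezes the preconditioner nor assumes convergence. (**2**) The threshold in [1] itself depends on the imbalance. We turn it into a single critical imbalance, which is always less than 1. (**3**) For completeness, we obtain the two single-step comparisons of [1] from one derivative bound.

## 2 Related work

**Group fairness.** The example, the theorem and the threshold are due to [1], and we know of no other proof of that theorem. We share with it the computation of the gradient variance and the final comparison of two Gaussian densities. We replace the analysis between those steps. Lezane et al. [2] study a different effect of imbalance, namely the time that deterministic optimizer flows need to leave a region dominated by the majority.

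**Optimization algorithms.** The SDE for SGD was justified by Li, Tai and E [3], and the SDE for RMSProp by Malladi et al. [4]. Solving a linear SDE with an integrating factor is classical and goes back to Uhlenbeck and Ornstein [5]. Li, Tai and E apply this solution to SGD on the balanced version of our example [3, §3.1], and they also treat deterministic learning-rate schedules [3, §4.1]. Mandt, Hoffman and Blei [6] obtain Gaussian stationary laws for SGD with a fixed preconditioner. Compagnoni et al. [7] show that the stationary variance of adaptive methods scales linearly with the noise level, whereas that of SGD scales quadratically. We claim none of these ideas. Our contribution is to use them to shorten the argument of [1] and remove its convergence assumption.

## 3 Method

### 3.1 Preliminaries

**Optimization algorithms.** Let $g_k$ be the sampled gradient, $\eta>0$ the learning rate, $\gamma\in(0,1)$ the decay factor and $\epsilon\ge0$ the stabilizing constant. SGD sets $w_{k+1}=w_k-\eta g_k$. RMSProp sets, coordinate by coordinate,

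$$
v_k=\gamma v_{k-1}+(1-\gamma)g_k^2,\qquad w_{k+1}=w_k-\frac{\eta\, g_k}{\sqrt{v_k+\epsilon}}. \tag{1}
$$

**SDE models.** In one dimension, let $G(w)$ and $\Sigma(w)$ be the mean and variance of the sampled gradient. As in [1], we take noise scale $\Theta=1$, corresponding to batch size 1, and $\epsilon=0$. The models are

$$
\text{SGD:}\qquad dW_t=-G(W_t)\,dt+\sqrt{\eta\,\Sigma(W_t)}\,dB_t, \tag{2}
$$

$$
\text{RMSProp:}\qquad dW_t=-\frac{G(W_t)\,dt+\eta\sqrt{\Sigma(W_t)}\,dB_t}{\eta\sqrt{u_t}},\qquad
\dot u_t=\frac{1-\gamma}{\eta^2}\bigl(\Sigma(W_t)-u_t\bigr). \tag{3}
$$

Here $B$ is a standard Brownian motion, $W_0$ is any random variable independent of $B$, and $u_0$ is any positive constant.

**Gaussian integrals.** If $f$ is deterministic and continuous, then

$$
\int_0^t f(r)\,dB_r\sim\mathcal N\Bigl(0,\int_0^t f(r)^2\,dr\Bigr). \tag{4}
$$

Indeed, the integral is the $L^2$ limit of the sums $\sum_i f(r_i)(B_{r_{i+1}}-B_{r_i})$. Each sum is a centered Gaussian with variance $\sum_i f(r_i)^2(r_{i+1}-r_i)$.

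### 3.2 SDE analysis of optimizers

The two subgroups have losses

$$
\mathcal L_0(w)=\tfrac12(w-1)^2,\qquad \mathcal L_1(w)=\tfrac12(w+1)^2 .
$$

Unfairness is measured in [1] by the gap $|\mathcal L_0(w)-\mathcal L_1(w)|=2|w|$. It vanishes only at $w^*_{pop}=0$, the minimizer of the population loss $\frac12(\mathcal L_0+\mathcal L_1)$.

Each step samples subgroup $i$ with probability $p_i\in(0,1)$, where $p_0+p_1=1$. Write

$$
m=p_0-p_1,\qquad s=2\sqrt{p_0p_1}=\sqrt{1-m^2}\in(0,1].
$$

The sampled gradient is $w-1$ or $w+1$, so it has mean $w-m$ and variance $s^2$. The calculation in [1] substitutes $(w-m)/2$ for the mean. To cover both values, we fix any $a>0$ and put

$$
G(w)=a(w-m),\qquad \Sigma(w)=s^2,\qquad \tau=\frac{\eta}{2a}.
$$

The stated losses give $a=1$, and the constants printed in [1] correspond to $a=\frac12$.

The statement in [1] describes $p_{rms}(0)$ and $p_{sgd}(0)$ as probabilities of converging to $0$. Its proof defines them as the equilibrium densities of Eqs. 3 and 2 at $0$, and we use the same definition. Under a literal reading, both probabilities would be zero: if the discrete iterates tended to $0$, then $g_k^2\to1$ and $v_k\to1$, so their step lengths would have a positive limit.

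**Theorem 1** ([1, Theorem 1]). *As $t\to\infty$, the solutions of Eqs. 2 and 3 converge in distribution to laws with densities $p_{sgd}$ and $p_{rms}$, which do not depend on the initial conditions. Define $\Delta=\Delta(p_0p_1,\eta)>0$ by*

$$
\Delta^2=\frac{\tau s^2\ln(1/s)}{1-s},
$$

*with the limiting value $\Delta^2=\tau$ at $s=1$. Then*

$$
\frac{p_{rms}(w^*_{pop})}{p_{sgd}(w^*_{pop})}>1\quad\Longleftrightarrow\quad |p_0-p_1|>\Delta .
$$

*Proof.* Since $\Sigma=s^2$ is constant, $u_t=s^2+(u_0-s^2)e^{-(1-\gamma)t/\eta^2}$ is deterministic, positive, and tends to $s^2$. Both SDEs therefore have the form

$$
dW_t=-\lambda_t(W_t-m)\,dt+\sigma_t\,dB_t
$$

with deterministic coefficients. The pair $(\lambda_t,\sigma_t)$ is $(a,\ s\sqrt\eta)$ for SGD and $\bigl(a/(\eta\sqrt{u_t}),\ -s/\sqrt{u_t}\bigr)$ for RMSProp. Multiplying by $A_t=\exp\int_0^t\lambda_r\,dr$ and integrating by parts gives

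$$
W_t-m=\frac{W_0-m}{A_t}+\frac1{A_t}\int_0^tA_r\sigma_r\,dB_r .
$$

As $\lambda_t$ has a positive limit, $A_t\to\infty$ and the first term tends to $0$. By Eq. 4, the second term is a centered Gaussian. By l'Hôpital's rule, its variance tends to

$$
\lim_{t\to\infty}\frac{\int_0^tA_r^2\sigma_r^2\,dr}{A_t^2}
=\lim_{t\to\infty}\frac{\sigma_t^2}{2\lambda_t}
=\begin{cases}\tau s^2&\text{for SGD,}\\ \tau s&\text{for RMSProp.}\end{cases}
$$

The limit laws are thus $\mathcal N(m,\tau s^2)$ and $\mathcal N(m,\tau s)$. If $s=1$, they coincide and $m=0$, so both sides of the equivalence are false. If $s<1$, then

$$
2\ln\frac{p_{rms}(w)}{p_{sgd}(w)}
=\ln s+\frac{1-s}{\tau s^2}(w-m)^2
=\frac{1-s}{\tau s^2}\Bigl((w-m)^2-\Delta^2\Bigr). \tag{5}
$$

Setting $w=0$ finishes the proof. ∎

**Agreement with the original.** Because $W_0$ is arbitrary and $u_0=s^2$ is allowed, any stationary density must equal the limit found above. For $a=\frac12$ we have $\tau=\eta$, and the constants of [1] are

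$$
\kappa=\frac1{4\eta\sqrt{p_0p_1}}=\frac1{2\tau s},\qquad \vartheta=\frac1{8\eta p_0p_1}=\frac1{2\tau s^2}.
$$

Their squared threshold $\frac12\ln(\vartheta/\kappa)/(\vartheta-\kappa)$ is therefore exactly our $\Delta^2$. For $a=1$, the threshold is smaller by a factor of $\sqrt2$.

Both sides of the condition $|p_0-p_1|>\Delta$ depend on the imbalance, so it remains to see when the condition holds. The next result answers this and also covers neighborhoods of the fair minimizer.

**Corollary 1.** *There is a unique $\delta=\delta(\tau)\in(0,1)$ such that $p_{rms}(0)>p_{sgd}(0)$ exactly when $|p_0-p_1|>\delta$. It satisfies*

$$
\sqrt{\frac{\tau}{1+\tau}}\le\delta\le\sqrt\tau .
$$

*If $r>0$ and $|p_0-p_1|\ge\delta+r$, then the interval $(-r,r)$ has strictly greater limiting probability under Eq. 3 than under Eq. 2.*

*Proof.* See Appendix A. ∎

For example, $\eta=0.1$ and $a=1$ give $0.218<\delta<0.224$.

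The proof of Theorem 1 also shows what kind of advantage RMSProp has here. Both limit laws are centered at the biased point $m$, and RMSProp reaches the fair point more often because its law is wider. That law is the SGD law plus independent centered noise of variance $\tau s(1-s)$. By Jensen's inequality, the *expected* gap $2\,\mathbb E|W|$ is therefore at least as large under RMSProp as under SGD.

### 3.3 Group fairness analysis

Theorems 2 and 3 of [1] concern a single step in $\mathbb R^d$ and are independent of Theorem 1. They model the gradients as draws from a fixed mixture of two Gaussians. Let $M_j$ be the second moment of the $j$th gradient coordinate. The proofs in [1] replace $v_k$ by $M$, so that RMSProp multiplies coordinate $j$ by $(M_j+\epsilon)^{-1/2}$. They then set the noise variance to 1, which for $\epsilon>0$ ensures

$$
M_j+\epsilon>1\quad\text{for every } j. \tag{6}
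$$

We state this as a hypothesis. It cannot simply be dropped, since under the reverse inequalities the same multiplication enlarges every nonzero difference of gradients.

The replacement of $v_k$ by $M$ is unnecessary. If the gradient at step $k$ is $x$, the exact update in Eq. 1 is $-\eta R_k(x)$, where

$$
R_k(x)_j=\frac{x_j}{\sqrt{b_j+(1-\gamma)x_j^2}},\qquad b_j=\gamma v_{k-1,j}+\epsilon .
$$

The concentration of $v_k$ used below follows [4, §4.1] and [1].

**Theorem 2.** *Let $g_1,g_2,\dots$ be i.i.d. in $\mathbb R^d$ with finite fourth moments. Fix $v_0\ge0$ and $\epsilon>0$, and assume Eq. 6. With probability tending to 1 as $\gamma\to1$ and $\gamma^k\to0$,*

$$
\|R_k(x)-R_k(y)\|\le\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d .
$$

*Proof.* We have $v_{k-1}=\gamma^{k-1}v_0+(1-\gamma)\sum_{i=1}^{k-1}\gamma^{k-1-i}g_i^2$. The mean of its $j$th coordinate tends to $M_j$, and the variance is at most $(1-\gamma)\operatorname{var}(g_{1,j}^2)\to0$. By Chebyshev's inequality and Eq. 6, all the $b_j$ exceed 1 with probability tending to 1. On that event,

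$$
0<\frac{\partial R_k(x)_j}{\partial x_j}=\frac{b_j}{\bigl(b_j+(1-\gamma)x_j^2\bigr)^{3/2}}\le b_j^{-1/2}<1 .
$$

The mean value theorem, applied in each coordinate, gives the claim. ∎

Taking $x$ and $y$ to be the two subgroup gradients shows that their RMSProp updates differ by no more than their SGD updates. This is the comparison in [1, Theorem 2].

Taking $y=0$ gives $\|R_k(x)\|\le\|x\|$. With $\Psi=\mathcal L_0-\mathcal L_1$, the first-order increase of the gap $|\Psi|$ under RMSProp is then at most

$$
\eta\,|\langle\nabla\Psi,R_k(x)\rangle|\le\eta\,\|\nabla\Psi\|\,\|x\| .
$$

The right side is the worst-case first-order increase under SGD. This is the comparison in [1, Theorem 3]. Neither deduction requires isotropic noise.

## 4 Conclusion

The fairness threshold of [1] follows from one linear equation. An integrating factor gives the limit laws $\mathcal N(m,\tau s^2)$ for SGD and $\mathcal N(m,\tau s)$ for RMSProp, and the ratio of their densities gives the exact threshold. The same calculation proves convergence from every initialization. Like the original, Theorem 1 concerns the SDE models, and it makes no claim about the invariant laws of the discrete algorithms.

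## References

[1] M. Kolahdouzi, H. Gunes and A. Etemad. Some optimizers are more equal: Understanding the role of optimizers in group fairness. *NeurIPS*, 2025. arXiv:2504.14882.

[2] C. Lezane, F. Bachoc, J. Bolte and J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421, 2026.

[3] Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*, 2017. arXiv:1511.06251.

[4] S. Malladi, K. Lyu, A. Panigrahi and S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*, 2022. arXiv:2205.10287.

[5] G. E. Uhlenbeck and L. S. Ornstein. On the theory of the Brownian motion. *Physical Review*, 36:823–841, 1930.

[6] S. Mandt, M. D. Hoffman and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. *Journal of Machine Learning Research*, 18:1–35, 2017. arXiv:1704.04289.

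[7] E. Monzio Compagnoni, T. Liu, R. Islamov, F. N. Proske, A. Orvieto and A. Lucchi. Adaptive methods through the lens of SDEs: Theoretical insights on the role of noise. arXiv:2411.15958, 2024.

## Appendix

### A Proof of Corollary 1

For $0<s\le1$, direct integration gives

$$
\Delta^2=\tau\int_0^1\frac{dx}{x\,s^{-2}+(1-x)\,s^{-1}} .
$$

The integrand is continuous and increasing in $s$, and it lies between $s^2$ and $s$. Since $s=\sqrt{1-m^2}$, it follows that $\Delta$ is a continuous decreasing function of $|m|\in[0,1)$, with $\tau s^2\le\Delta^2\le\tau s$.

Hence $|m|-\Delta$ is continuous and strictly increasing in $|m|$. It equals $-\sqrt\tau$ at $0$ and tends to $1$ as $|m|\to1$, so it has a unique zero $\delta\in(0,1)$. Theorem 1 now gives the first assertion. At $|m|=\delta$, the bounds on $\Delta^2$ yield $\tau(1-\delta^2)\le\delta^2\le\tau$, which is the stated estimate.

Finally, let $|m|\ge\delta+r$ and $|w|<r$. Then $s<1$ and $|w-m|>\delta\ge\Delta$, so Eq. 5 gives $p_{rms}(w)>p_{sgd}(w)$. Integrating over $(-r,r)$ proves the last assertion. ∎
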